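\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Approximating Segment Minimization in Intensity Modulated
Radiation Therapy without Case Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In segment minimization, a non-negative integer matrix must be written
as a sum of as few segments as possible, where a segment takes one
positive value on an interval of each row and is zero elsewhere. For
matrices with largest entry $h$, Biedl {\it et al.} obtained the
approximation factors $\frac32(1+\lceil\log_3h\rceil)$ and
$\frac{11}{6}(1+\lceil\log_4h\rceil)$, up to additive terms of order
$\log h$, by enumerating the patterns that can occur in a row of base-3
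or base-4 digits. We replace the enumeration by averaging, and recover
both theorems with their additive terms and running times. The main step
is a short induction that works in every fixed base, and so also proves
their conjecture about higher bases. Moreover, $h$ can be replaced by the
largest difference $D\le h$ between neighbouring entries of a zero-padded
row. For every fixed $\varepsilon>0$, this gives a deterministic
polynomial-time algorithm that uses at most
$(1+\varepsilon)\ln D\cdot\OPT+O_\varepsilon(\OPT+\log D)$ segments,
where $\OPT$ is the minimum number.
\end{abstract}

\section{Introduction}

In intensity-modulated radiation therapy, a prescribed dose is built up
from a sequence of exposures. During each exposure, a multileaf
collimator blocks the beam except for one interval in each row of a grid,
and all unblocked cells receive the same dose. Repositioning the
collimator is slow, so one wants to deliver the prescription with few
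exposures.

Formally, the prescription is an $m\times n$ {\em intensity matrix} $T$
with non-negative integer entries; we assume throughout that $T\ne0$. For
a positive integer $v$, a {\em $v$-segment} is a matrix that equals $v$
on one (possibly empty) interval of each row and is zero elsewhere. A
{\em segmentation} of $T$ is a collection of segments with sum $T$. Its
{\em size} is the number of segments, and $\OPT$ denotes the smallest
possible size. We pad every row with a zero in columns $0$ and $n+1$. Let
$h$ be the largest entry of $T$, and let
$D=\max_{i,j}|T[i,j]-T[i,j-1]|$ be its {\em row-difference}. Thus
$1\le D\le h$.

Computing $\OPT$ is strongly NP-hard already for one row~\cite{baatar},
a case for which Bansal {\it et al.}~\cite{bansal} gave a
$24/13$-approximation. Exact algorithms for small $h$ are studied
in~\cite{exact}. For arbitrary matrices, Luan, Saia and
Young~\cite{luan} obtained the factor $1+\lceil\log_2h\rceil$ by treating
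each binary digit of $T$ separately. Biedl, Durocher, Hoos, Luan, Saia
and Young~\cite{biedl} (see also the journal article~\cite{note})
improved on this with bases $3$ and $4$. Their Theorems~1 and~2 give
$O(mn\log h)$-time algorithms that find segmentations of size at most
\begin{equation}\label{eq:old}
\Bigl(\tfrac32\OPT+\tfrac12\Bigr)\bigl(1+\lceil\log_3h\rceil\bigr)
\quad\text{and}\quad
\Bigl(\tfrac{11}6\OPT+O(1)\Bigr)\bigl(1+\lceil\log_4h\rceil\bigr).
\end{equation}
The proof for base $3$ has six inductive cases and a base case. The proof
for base $4$ generates a tree of patterns and treats its leaves in a
table with about seventy entries. The corresponding statement for higher
bases is left as a conjecture. With a different algorithm, based
on~\cite{bansal}, they also obtain the factor
$\frac{24}{13}(1+\lceil\log_2D\rceil)$.

\subsection*{Our Contributions}

We give a self-contained proof of~\eqref{eq:old} in which no patterns are
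listed. The main idea is to cut a row at a uniformly random height and
recurse. One short calculation (Lemma~\ref{lem:random}) then takes the
place of the table in~\cite{biedl}. The calculation does not depend on
the base, and it leads to a proof of Conjecture~1 of~\cite{biedl}, of
which we know no earlier proof. A separate averaging argument of a few
lines gives the exact additive term for base $3$.

We also observe that only $\lceil\log_bD\rceil$ digits need to be
extracted in base $b$. For every fixed $b\ge2$, we thus obtain a
segmentation of size at most
\[
(H_{b-1}\cdot\OPT+c_b)\lceil\log_bD\rceil+\OPT,
\qquad\text{where } H_{b-1}=1+\tfrac12+\dots+\tfrac1{b-1}.
\]
Here $c_b$ depends only on $b$, with $c_2=0$ and $c_3=\frac12$. The bases
$3$ and $4$ give~\eqref{eq:old}, and base $2$ gives the third guarantee
of~\cite{biedl} without the factor $\frac{24}{13}$.

Several ingredients are borrowed, although we prove everything that we
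use. The lower bound by markers, the splitting into digits and the
packing of rows follow~\cite{luan,biedl}. Removing ``islands'' from a row
and handling equal ones in batches is an idea of~\cite{biedl}. The random
cut is modelled on the classical way of generating the cycle lengths of a
random permutation; see~\cite{feller,najnudel}.

\section{Simpler Approximation Algorithms}

Let $R$ be a padded row of non-negative integers. Its {\em jump} at index
$j\in\{1,\dots,n+1\}$ is $|R[j]-R[j-1]|$. Following~\cite{luan}, we call
$j$ a {\em marker} if this jump is non-zero. We write $\rho(R)$ for the
number of markers and $V(R)$ for the sum of the jumps. The markers cut
the columns $0,\dots,n+1$ into {\em runs}, the maximal intervals on which
$R$ is constant. Every run of positive value is bounded by two markers.

\begin{observation}[Luan {\it et al.}~\cite{luan}]\label{obs:opt}
Every row $R$ of $T$ satisfies $\rho(R)\le2\cdot\OPT$.
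\end{observation}
\begin{proof}
A segment has at most two markers in each row, and a marker of a sum is a
marker of some summand.
\end{proof}

\begin{observation}\label{obs:unit}
Every row $R$ is a sum of $V(R)/2$ $1$-segments, which can be found in
$O(n+V(R))$ time.
\end{observation}
\begin{proof}
This is the usual sweep from left to right. Open $d$ segments where $R$
rises by $d$, and close $d$ of the open segments where it falls by $d$.
The rises add up to $V(R)/2$.
\end{proof}

Segmentations of single rows are combined by {\em packing}. For each $v$
and $s$, put the $s$th $v$-segments of all rows into one matrix, leaving
a row zero if it has fewer than $s$ of them. If every row uses at most
$n_v$ $v$-segments, this gives a segmentation of the whole matrix of size
at most $\sum_vn_v$. Our task is therefore to bound, in a single row, the
number of segments of each value in terms of the number of markers.

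In the running times below, the base $b$ is fixed, arithmetic operations
have unit cost, and a segment is stored as its value and one interval per
row.

\subsection{Basis $b=3$}

We begin with base $3$, where it is enough to take the better of two
segmentations.

\begin{lemma}\label{lem:three}
For a row $R$ with entries in $\{0,1,2\}$, one can find in $O(n)$ time a
segmentation with at most $\frac12\rho(R)$ $1$-segments and at most
$\frac14\rho(R)+\frac12$ $2$-segments.
\end{lemma}
\begin{proof}
Number the runs of value $2$ as $1,\dots,r$. No two of them share a
marker, so $r\le\rho(R)/2$. Obtain $R'$ from $R$ by setting the
odd-numbered ones to zero, and $R''$ by setting the even-numbered ones to
zero. At a marker of $R$ between the values $0$ and $1$, both new rows
have jump $1$. At a marker between $a\in\{0,1\}$ and $2$, one has jump
$a$ and the other has jump $2-a$. They have no other markers, so
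$V(R')+V(R'')=2\rho(R)$. Take the one with $V\le\rho(R)$, segment it by
Observation~\ref{obs:unit}, and restore its at most $(r+1)/2$ erased runs
with one $2$-segment each.
\end{proof}

\subsection{Basis $b=4$ and higher bases}

In general we average over more segmentations. By a {\em random
segmentation} we mean a probability distribution on finitely many
segmentations, with rational probabilities. We write $[A]$ for $1$ if the
statement $A$ holds and for $0$ otherwise.

\begin{lemma}\label{lem:random}
Every row $R$ has a random segmentation in which, for each $v\ge1$, the
expected number of $v$-segments is at most $\rho(R)/(2v)$.
\end{lemma}
\begin{proof}
We use induction on the largest entry $g$ of $R$. If $g=0$, no segments
are needed. Otherwise choose $t$ uniformly from $\{0,\dots,g-1\}$. For
each run of value $c>t$, define its {\em cap} to be the row that equals
$c-t$ on this run and is zero elsewhere. Then $R$ is the sum of the caps
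and the entrywise minimum $\min(R,t)$. Segment these as follows.
\begin{itemize}
\item Segment $\min(R,t)$ by induction.
\item Assign each cap to one of the two markers of its run by a fair
coin. If the run is the higher side of that marker in $R$, use the cap as
a single segment. If it is the lower side, then $c<g$; segment the cap by
induction. Since a cap has two markers, this uses at most $1/v$
$v$-segments in expectation.
\end{itemize}

A row whose entries are all less than $v$ uses no $v$-segments. In
particular, we may assume $v\le g$. For fixed $t$, we charge the expected
number of $v$-segments to the markers of $R$. Consider a marker between
the values $a<a'$. It remains a marker of $\min(R,t)$ exactly when $t>a$,
and $\min(R,t)$ has no new markers. So it suffices to charge it
\[
\underbrace{\frac{[\,t>a\text{ and }t\ge v\,]}{2v}}_{\text{for }\min(R,t)}
\;+\;
\underbrace{\frac{[\,a-t\ge v\,]}{2v}}_{\text{for the lower cap}}
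\;+\;
\underbrace{\frac{[\,a'-t=v\,]}{2}}_{\text{for the higher cap}},
\]
where the last two terms include the probability $\frac12$ that the cap
is assigned to this marker.

Put $\pi(t)=t$ for $t>a$ and $\pi(t)=a-t$ for $t\le a$. The first two
terms add up to $[\pi(t)\ge v]/(2v)$. As $a<g$, the map $\pi$ permutes
$\{0,\dots,g-1\}$, so $\pi(t)\ge v$ for exactly $g-v$ choices of $t$. The
third term is non-zero for at most one choice of $t$. The average charge
to the marker is therefore at most
\[
\frac1g\left(\frac{g-v}{2v}+\frac12\right)=\frac1{2v}.\qedhere
\]
\end{proof}

For example, the row $(3~2~3~1~3~2~3)$ has eight markers. For $t=0,1,2$,
the expected numbers of $1$-, $2$- and $3$-segments are $(3,1,4)$,
$(3,4,0)$ and $(6,1,0)$, respectively. Their average is
$(\frac82,\frac84,\frac86)$.

It remains to meet the bounds for all $v$ with one segmentation. We split
the row into pieces with boundedly many markers, and let similar pieces
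run through the outcomes of Lemma~\ref{lem:random}.

\begin{lemma}\label{lem:row}
For every fixed $b\ge2$ there is a constant $c_b$ with the following
property. For a row $R$ with entries in $\{0,\dots,b-1\}$, one can find
deterministically in $O(n)$ time a segmentation with at most
$\rho(R)/2+c_b$ $1$-segments and at most $\rho(R)/(2v)$ $v$-segments for
each $v\ge2$.
\end{lemma}
\begin{proof}
As in~\cite{biedl}, an {\em island} consists of two runs of the same
value $\sigma$ and the runs between them, all of which must be higher
than $\sigma$. A sequence of consecutive runs with at most $s$ distinct
values and no island has length at most $2^s-1$. Indeed, its smallest
value occurs only once, and induction on $s$ applies on either side of
that occurrence.

So, while $R$ has at least $2^b$ runs, there is an island among the first
$2^b$. Subtract from $R$ the {\em piece} that equals $R-\sigma$ on this
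island and is zero elsewhere. The markers of the piece are exactly the
markers that $R$ loses, and $R$ gains none. When fewer than $2^b$ runs
remain, take the remaining row as the last piece. The original row is now
a sum of pieces with entries in $\{0,\dots,b-1\}$, each with at most
$2^b$ runs, and with $\rho(R)$ markers in total. If the runs are kept in
a linked list, each of the $O(n)$ subtractions takes constant time.

The {\em shape} of a piece is the row obtained by shrinking each run to
one column. It has as many markers as the piece, and every segmentation
of it stretches to a segmentation of the piece. There are finitely many
possible shapes. Apply Lemma~\ref{lem:random} to all of them, and let $N$
be a common denominator of the probabilities. Each shape $F$ then has a
list of $N$ segmentations, with repetitions, that together contain at
most $N\rho(F)/(2v)$ $v$-segments for every $v$. These lists depend only
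on $b$, so they are computed in constant time.

Group the pieces of each shape into batches of $N$, and in each batch use
every entry of the list once. All batches together use at most
$\rho(R)/(2v)$ $v$-segments. Fewer than $N$ pieces of each shape are left
over, and each has $V\le b\cdot2^b$. By Observation~\ref{obs:unit}, they
can be covered by a number of $1$-segments that is bounded in terms of
$b$ alone.
\end{proof}

For $b=4$ this is Lemma~3 of~\cite{biedl}, and for general $b$ it proves
their Conjecture~1.

\subsection{From rows to matrices}

We can now put the digits together.

\begin{theorem}\label{thm:main}
For every fixed integer $b\ge2$ there are a constant $c_b$ and a
deterministic algorithm that, given a non-zero $m\times n$ intensity
matrix $T$ with row-difference $D$, finds in $O(mn(1+\log D))$ time a
segmentation of size at most
\[
(H_{b-1}\cdot\OPT+c_b)\lceil\log_bD\rceil+\OPT .
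\]
One can take $c_2=0$ and $c_3=\frac12$.
\end{theorem}
\begin{proof}
Let $k=\lceil\log_bD\rceil$. Split off the lowest $k$ base-$b$ digits of
every entry:
\[
T=b^kQ+\sum_{\ell=0}^{k-1}b^\ell P_\ell,\qquad
Q=\lfloor T/b^k\rfloor,\quad P_\ell=\lfloor T/b^\ell\rfloor\bmod b .
\]
Entries that are equal in $T$, including the padding, stay equal in $Q$
and in each $P_\ell$. By Observation~\ref{obs:opt}, every row of these
matrices therefore has at most $2\cdot\OPT$ markers.

Segment the rows of $P_\ell$ by Lemma~\ref{lem:row} and pack them. This
gives a segmentation of $P_\ell$ of size at most
$\sum_{v=1}^{b-1}\OPT/v+c_b=H_{b-1}\cdot\OPT+c_b$. For $b=3$, using
Lemma~\ref{lem:three} instead gives the same bound with $c_3=\frac12$.
For $b=2$ every row has $V=\rho$, so Observation~\ref{obs:unit} gives it
with $c_2=0$.

Every jump of $T$ is at most $D\le b^k$, so every jump of $Q$ is at most
$1$. Hence each row of $Q$ has $V=\rho\le2\cdot\OPT$, and
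Observation~\ref{obs:unit} and packing give a segmentation of $Q$ of size
at most $\OPT$.

Multiply the segments of $P_\ell$ by $b^\ell$ and those of $Q$ by $b^k$.
Together they form a segmentation of $T$ of the stated size. Each of the
$k+1$ matrices has $O(n)$ segments per row and is processed in $O(mn)$
time.
\end{proof}

Since $D\le h$, $H_2=\frac32$ and $H_3=\frac{11}6$, the choices $b=3$ and
$b=4$ give both bounds in~\eqref{eq:old}, within the same running time.
These are Theorems~1 and~2 of~\cite{biedl}. The choice $b=2$ gives a
$(1+\lceil\log_2D\rceil)$-approximation, which implies their Theorem~4.
Large bases give the following.

\begin{corollary}
For every fixed $\varepsilon>0$, a segmentation of size at most
$(1+\varepsilon)\ln D\cdot\OPT+O_\varepsilon(\OPT+\log D)$ can be found
deterministically in $O_\varepsilon(mn(1+\log D))$ time.
\end{corollary}
\begin{proof}
As $H_{b-1}\le1+\ln b$, we can fix $b$ with
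$H_{b-1}\le(1+\varepsilon)\ln b$. Apply Theorem~\ref{thm:main} and use
$\lceil\log_bD\rceil\le1+\ln D/\ln b$.
\end{proof}

\section{Conclusion}

The guarantees~\eqref{eq:old} follow from averaging over segmentations of
a row, and the same method works in every fixed base. The coefficient
$H_{b-1}$ cannot be lowered by counting markers alone: Lemma~4
of~\cite{biedl} exhibits matrices with entries less than $b$ and $\rho$
markers per row that need $H_{b-1}\cdot\rho/2$ segments.

For $b\ge4$, the constants $c_b$ and the size of the precomputed lists in
our proof grow very quickly with $b$, and we make no claim that these
bases are useful on clinical data. Can Lemma~\ref{lem:row} be proved with
an additive term and a running time that are polynomial in $b$? And can a
stronger lower bound on $\OPT$ lead to an approximation factor of
$o(\log D)$?

\begin{thebibliography}{9}

\bibitem{baatar}
D.~Baatar, H.~W. Hamacher, M.~Ehrgott and G.~J. Woeginger.
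Decomposition of integer matrices and multileaf collimator sequencing.
{\em Discrete Applied Mathematics}, 152:6--34, 2005.

\bibitem{bansal}
N.~Bansal, D.~Coppersmith and B.~Schieber.
Minimizing setup and beam-on times in radiation therapy.
In {\em APPROX-RANDOM 2006}, LNCS 4110, pages 27--38.

\bibitem{exact}
T.~Biedl, S.~Durocher, C.~Engelbeen, S.~Fiorini and M.~Young.
Faster optimal algorithms for segment minimization with small maximal
value. {\em Discrete Applied Mathematics}, 161:317--329, 2013.

\bibitem{biedl}
T.~Biedl, S.~Durocher, H.~H. Hoos, S.~Luan, J.~Saia and M.~Young.
Improved approximation algorithms for segment minimization in intensity
modulated radiation therapy. arXiv:0905.4930, 2009.

\bibitem{note}
T.~Biedl, S.~Durocher, H.~H. Hoos, S.~Luan, J.~Saia and M.~Young.
A note on improving the performance of approximation algorithms for
radiation therapy. {\em Information Processing Letters}, 111:326--333,
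2011.

\bibitem{feller}
W.~Feller. The fundamental limit theorems in probability.
{\em Bulletin of the American Mathematical Society}, 51:800--832, 1945.

\bibitem{luan}
S.~Luan, J.~Saia and M.~Young.
Approximation algorithms for minimizing segments in radiation therapy.
{\em Information Processing Letters}, 101:239--244, 2007.

\bibitem{najnudel}
J.~Najnudel and J.~Pitman.
Feller coupling of cycles of permutations and Poisson spacings in
inhomogeneous Bernoulli trials.
{\em Electronic Communications in Probability}, 25, article 73, 2020.

\end{thebibliography}

\end{document}
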